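# Optimal Self-Distillation Makes All Rounds but One Equal

Claude

*Autonomous unpublished manuscript*

## Abstract

In self-distillation, a model is repeatedly refitted to its own predictions. For regression in a Hilbert space, Mobahi, Farajtabar and Bartlett showed that this amplifies regularization when every round is trained to the same error tolerance. Nothing forces the rounds to be alike, however. We ask which sequence of regularization strengths gives the best final model. For arbitrary kernels and inputs, the answer is that all rounds but one should have the same strength. For a target with power-law or, more generally, log-convex spectrum, the exceptional round is *weaker* than the others. For the worst target in a norm ball it is *stronger*, and if distillation helps at all, every additional round helps. Under polynomial eigenvalue decay, we find the exact smoothness thresholds at which the best number of rounds for a power-law target changes from one, to finitely many, to infinitely many. We also show that a constant tolerance needs polynomially many rounds to improve on tuned ridge regression, whereas two scheduled rounds improve on it whenever any schedule does.

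## 1 Introduction

**Self-Distillation.** Distillation trains a student on the predictions of a teacher [7], and it can improve accuracy even when both belong to the same model class [6]. Mobahi, Farajtabar and Bartlett [13] analyzed this effect for regression in a Hilbert space. In their model, each round minimizes a quadratic regularizer while staying within a fixed tolerance of the previous predictions. The original labels are used only once. They showed that directions with small kernel eigenvalues fade fastest, and that the solution eventually collapses to zero.

**Extensions.** Much of the later theory mixes the original labels back into each round [2]. Das and Sanghavi [5] and Dang, Patil and Rinaldo [3] give conditions under which one mixed step beats tuned ridge regression. Pareek, Du and Oh [14] and Lecoiu, Mukherjee and Sur [11] show that several steps can reproduce an optimal spectral filter, and [11] determines the number of steps needed under spiked covariance. These optimality results allow mixing weights outside $[0,1]$, and [11] also allows negative penalties. The process of [13] has neither freedom and generally cannot reach the optimal filter.

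**Schedules.** That process still has one free regularization strength per round. We call the sequence of strengths a *schedule*. Repeating one fixed smoother is known in image processing as diffusion [12], where the number of repetitions can be selected by risk estimation [15]. To our knowledge, the optimization over all schedules has not been studied. It is a nonconvex problem of unbounded dimension.

**Contributions.** We show that **an optimal schedule has at most two distinct strengths, one of which is used at most once**. This reduces the problem to two parameters at any sample size. The exceptional round is the weakest for a target with log-convex spectrum, and the strongest for worst-case risk.

We then let the sample size $K$ grow, with eigenvalues decaying as $k^{-1/p}$ and a target of smoothness $q$. **Self-distillation beats tuned ridge regression exactly when $p+q>1$. The best number of rounds is finite exactly when**
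$$1+p<\frac{(q-1)(4-2^q)}{2^q-2}.$$
Both statements compare all schedules globally. Finally, **a constant tolerance gains nothing over ridge regression in $o(K^{q/(2p+2q)})$ rounds**, however it is tuned. As in [5, 14], the design is fixed throughout.

**Organization.** Section 2 defines schedules and their risks. Section 3 presents the results, and Section 4 applies them to cubic splines. Appendices A and B develop two tools, and Appendix C contains the proofs.

## 2 Problem Setup

Fix inputs $\boldsymbol x_1,\dots,\boldsymbol x_K$ and a quadratic regularizer $R$ with Green's function $g$. Equivalently, $R$ is the squared norm in the reproducing kernel Hilbert space of $g$. Let $\boldsymbol G[j,k]\triangleq g(\boldsymbol x_j,\boldsymbol x_k)/K$, and diagonalize $\boldsymbol G=\boldsymbol V^T\boldsymbol D\boldsymbol V$. We assume that the eigenvalues $d_k$ are positive and take at least three distinct values. We call $\omega_k\triangleq1/d_k$ the *frequencies*.

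The labels $\boldsymbol y$ are the values of a target $f^\circ$ plus independent $N(0,\sigma^2)$ noise, with $\sigma>0$. After rotation and scaling,
$$\boldsymbol z_0\triangleq \boldsymbol V\boldsymbol y/\sqrt K=\boldsymbol\theta+\boldsymbol\xi,\qquad \boldsymbol\xi\sim N(0,\sigma^2\boldsymbol I/K).$$

### 2.1 Tolerances and Multipliers

Round $t$ minimizes $R(f)$ subject to mean squared error at most $\epsilon_t$ on the previous predictions. The first fit, to $\boldsymbol y$, counts as round 1. Let $\boldsymbol z_t$ be the rotated and scaled predictions. By [13, Section 2], $\boldsymbol z_t=0$ if $\epsilon_t\ge\|\boldsymbol z_{t-1}\|^2$. Otherwise,
$$\boldsymbol z_t=\boldsymbol D(c_t\boldsymbol I+\boldsymbol D)^{-1}\boldsymbol z_{t-1},\qquad \sqrt{\epsilon_t}=\|\boldsymbol z_t-\boldsymbol z_{t-1}\|=c_t\|\boldsymbol D^{-1}\boldsymbol z_t\|\tag{1}$$
for a unique multiplier $c_t>0$. Given the data, choosing tolerances is therefore the same as choosing multipliers.

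A **schedule** is a list $\boldsymbol c=(c_1,\dots,c_n)$ of positive numbers. Its *length* is $n$ and its *total* is $s\triangleq\sum_i c_i$. It multiplies coordinate $k$ by $\phi(\omega_k)$, where
$$P(\omega)\triangleq\prod_{i=1}^n(1+c_i\omega),\qquad \phi\triangleq 1/P.$$
The order of the multipliers does not matter. Every schedule satisfies
$$e^{-s\omega}\le\phi(\omega)\le\frac1{1+s\omega},\qquad |\phi'|\le s\phi.\tag{2}$$
The upper bound is ridge regression. The lower bound is the **diffusion filter**, which is the limit of many rounds with vanishing tolerance.

### 2.2 Two Notions of Risk

The *loss* $\ell(\boldsymbol c)\triangleq\|\boldsymbol z_n-\boldsymbol\theta\|^2$ is the mean squared distance from $f^\circ$ over the inputs. Its expectation is
$$\mathcal E(\boldsymbol c)=\sum_k\theta_k^2\,(1-\phi(\omega_k))^2+\frac{\sigma^2}K\sum_k\phi(\omega_k)^2 .$$
For $q,\rho>0$, the largest value of $\mathcal E$ over targets with $\sum_k\omega_k^q\theta_k^2\le\rho^2$ is
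$$\mathcal W(\boldsymbol c)=\rho^2\max_k\,\omega_k^{-q}(1-\phi(\omega_k))^2+\frac{\sigma^2}K\sum_k\phi(\omega_k)^2 .$$
For $q=1$, this is the worst case over $R(f^\circ)\le\rho^2$. We use the same formulas for limiting filters such as diffusion.

## 3 Optimal Schedules

### 3.1 A Fixed Target

Call the target **log-convex** if $\theta_k^2=\Theta(\omega_k)$ for a positive function $\Theta$ on $(0,\infty)$ such that $\log\Theta$ is convex in $\log\omega$. Power laws and their positive sums are examples. One may also read $\theta_k^2$ as a second moment under a prior.

> **Theorem 1.** Suppose the target is log-convex. For every $T$, the risk $\mathcal E$ has a minimizer among schedules of length at most $T$. Up to order, every minimizer has the form
> $$(c,\dots,c,c'),\qquad c'\le c.$$
> The infimum over all lengths is attained by such a schedule or by a diffusion filter.

These schedules are described by a scale $c$ and a real **number of rounds** $\nu\ge1$. Their polynomial is $P_\nu(c\,\omega)$, where
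$$P_\nu(\omega)\triangleq(1+\omega)^m(1+\vartheta\omega),\qquad m=\lfloor\nu\rfloor,\quad\vartheta=\nu-m .$$

Some hypothesis on the target is necessary. Any schedule minimizes every coordinate of $\mathcal E$ when $\theta_k^2=\sigma^2/(K(P(\omega_k)-1))$. If its length is at most $T$ and there are $T$ distinct eigenvalues, it is the only minimizer of length at most $T$, up to order.

For a pure power law, whether distillation helps does not depend on the design.

> **Proposition 2.** Suppose $\theta_k^2$ is a positive multiple of $d_k^{\beta}$. If $\beta\le1$, every minimizer in Theorem 1 has length one. If $\beta>1$, some schedule of length two beats every schedule of length one.

The second assertion is analogous to the conditions in [5, 3] for a mixed step. The first rules out improvement by any number of rounds.

### 3.2 The Worst Target

The next result needs no assumption on the shape of the target, and its inequality points the other way.

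> **Theorem 3.** For every $T$, the risk $\mathcal W$ has a minimizer among schedules of length at most $T$. Every minimizer either has length one, or has length exactly $T$ and, up to order, the form
> $$(c',c,\dots,c),\qquad c'\ge c.$$
> Consequently, once the minimum is below that of ridge regression, it decreases strictly with $T$. The infimum over all lengths is attained by a filter
> $$\phi(\omega)=\frac{e^{-\gamma\omega}}{1+c'\omega},\qquad \gamma,c'\ge0.\tag{3}$$

The filter (3) describes an ordinary regularized teacher, followed by many students that each nearly interpolate their predecessor. The near-interpolation regime was singled out in [13] for promoting sparsity. Here it arises from minimizing worst-case risk.

### 3.3 The Large-Sample Limit

Now let the problem depend on $K$. Fix $0<p<1$ and $0<q<2$, and define
$$n_K(\omega)\triangleq\#\{k:\omega_k\le\omega\},\qquad \tau_K(\omega)\triangleq\sum_{\omega_k>\omega}\theta_k^2,\qquad \Lambda\triangleq K^{1/(p+q)}.$$
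We assume that there are constants $C,A_1,A_2>0$ such that, for all $\omega>0$,
$$\begin{aligned}n_K(\omega)&\le C\omega^p,&\qquad \Lambda^{-p}\,n_K(\Lambda\omega)&\to A_1\omega^p,\\ \tau_K(\omega)&\le C\omega^{-q},&\qquad \Lambda^{q}\,\tau_K(\Lambda\omega)&\to A_2\omega^{-q}.\end{aligned}\tag{4}$$
The basic example is $d_k=k^{-1/p}$ and $\theta_k^2=d_k^{p+q}$. Define
$$\mathsf B\triangleq\int_0^\infty(1-\phi)^2\,q\,\omega^{-q-1}d\omega,\qquad \mathsf S\triangleq\sup_{\omega>0}\,(1-\phi)^2\omega^{-q},\qquad \mathsf V\triangleq\int_0^\infty\phi^2\,p\,\omega^{p-1}d\omega,$$
and let $\overline{\mathcal E}\triangleq A_2\mathsf B+\sigma^2A_1\mathsf V$ and $\overline{\mathcal W}\triangleq\rho^2\mathsf S+\sigma^2A_1\mathsf V$.

> **Proposition 4.** Under (4), $\Lambda^q\ell(\boldsymbol c/\Lambda)\to\overline{\mathcal E}(\boldsymbol c)$ in probability, uniformly over all schedules with total in a compact subset of $(0,\infty)$. For each $T\in\{1,2,\dots,\infty\}$,
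> $$\Lambda^q\inf_{\text{length}\le T}\ell\ \to\ \inf_{\text{length}\le T}\overline{\mathcal E}\qquad\text{in probability.}$$
> Both statements also hold for the pairs $(\mathcal E,\overline{\mathcal E})$ and $(\mathcal W,\overline{\mathcal W})$. The last pair needs only the conditions on $n_K$.

The proposition concerns the realized loss, so it covers multipliers that depend on the data. In particular, it covers those produced by prescribed tolerances.

Our proofs of Theorem 1 and Proposition 2 also apply to $\overline{\mathcal E}$, with $\beta=p+q$. The proof of Theorem 3 also applies to $\overline{\mathcal W}$.

### 3.4 Optimal Number of Self-Distillation Rounds

Let
$$h(q)\triangleq\frac{(q-1)(4-2^q)}{2^q-2},\qquad h(1)\triangleq\frac1{\log2}.$$
This function decreases strictly from $3$ to $0$ on $(0,2)$, as we check in Appendix C. Let $q^*=q^*(p)$ solve $h(q^*)=1+p$.

> **Theorem 5.** We have $q^*>1-p$. Minimizing $\overline{\mathcal E}$ over all schedules gives three regimes.
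>
> 1. If $q\le1-p$, ridge regression is optimal.
> 2. If $1-p<q<q^*$, an optimal schedule exists, and every optimal schedule has $1<\nu<\infty$ rounds. It strictly beats both ridge regression and diffusion.
> 3. If $q\ge q^*$, the best diffusion filter strictly beats every schedule.
>
> In the second regime, any choice of optimal $\nu$ is nondecreasing in $p$ and in $q$. It tends to $1$ as $q\downarrow1-p$. As $q\uparrow q^*$,
> $$\nu\sim\frac{C_p}{h(q)-1-p},\qquad C_p\triangleq\Big(q^*-\frac13\Big)\operatorname{Var}(U)+\Big(p+\frac13\Big)\frac{1+p}4>0,$$
> where $U>0$ has density proportional to $u^{-q^*}(e^{-u}-e^{-2u})$.

In [13], too many rounds hurt because regularization accumulates. The second regime shows a separate effect. Even when the total regularization is retuned, dividing it into too many equal rounds is worse than using the right finite number.

For worst-case risk the first threshold is the same, but there is no finite regime.

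> **Theorem 6.** If $p+q\le1$, ridge regression minimizes $\overline{\mathcal W}$ over all schedules. If $p+q>1$, the minimum over schedules of length at most $T$ is strictly decreasing in $T\ge1$. If $1-p<q\le1$, every optimal filter of the form (3) has both $c'>0$ and $\gamma>0$.

The last case always includes $q=1$, the ball defined by the regularizer itself.

### 3.5 Scheduled versus Constant Tolerance

The norm $\|\boldsymbol D^{-1}\boldsymbol z_t\|$ decreases strictly until collapse. By (1), a constant tolerance therefore produces strictly increasing multipliers. From three rounds on, they have neither of the optimal forms. The next theorem measures the cost.

> **Theorem 7.** Assume (4), and let $T_K=o(K^{q/(2p+2q)})$. Run at most $T_K$ rounds with one common tolerance. The tolerance and the stopping round may depend on the data and on the target. Then the final loss satisfies
> $$\Lambda^q\ell\ \ge\ \min_{\text{length }1}\overline{\mathcal E}-o_P(1).$$

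A common tolerance must be large enough to remove the label noise within $T_K$ rounds. It is then so large that only the last round acts on the frequencies that determine the risk. By contrast, two scheduled rounds reduce the limiting risk whenever $p+q>1$.

## 4 Illustrative Example

Take the regularizer $R(f)=\int_0^1(f'')^2$ with the boundary conditions of [13, Section 4]. Its Green's function is
$$g(x,x')=\sum_{j\ge1}\frac{2\sin(\pi jx)\sin(\pi jx')}{(\pi j)^4}.$$
Use the inputs $x_k=k/(K+1)$ and the target $f^\circ(x)=\sqrt2\sum_jj^{-2\beta}\sin(\pi jx)$, where $1/2<\beta<9/4$. The discrete sine transform diagonalizes $\boldsymbol G$. Summing the aliased frequencies gives, uniformly in $k$,
$$d_k=\tfrac{K+1}K\big((\pi k)^{-4}+O(K^{-4})\big),\qquad \theta_k=\sqrt{\tfrac{K+1}K}\,\big(k^{-2\beta}+O(K^{-2\beta})\big).$$
Thus (4) holds with $p=1/4$ and $q=\beta-1/4$. Numerically, $q^*\approx1.129$. Distillation starts to help at $\beta=1$, and the best number of rounds becomes infinite at $\beta\approx1.379$.

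For $\beta=5/4$, the limiting risk of $n$ equal, optimally scaled rounds, divided by that of tuned ridge regression, is
$$\Big[2n\sum_{j=n+1}^{2n}\frac1j\Big]^{1/5}\ \prod_{j=2}^{2n-1}\Big(1-\frac1{4j}\Big)^{4/5}.$$

| Equal rounds | 1 | 2 | 3 | 4 | $\infty$ |
|---|---|---|---|---|---|
| Reduction in risk | 0 | 0.70% | 0.74% | 0.73% | 0.58% |

These gains are small because ridge regression is already close to the ideal coordinatewise filter, which gains 1.03%. Slower eigenvalue decay and smoother targets leave more room. In general, the ratio of the limiting risks of tuned diffusion and tuned ridge regression is
$$\Big(\frac{2^q-2}{(q-1)\Gamma(1+q)}\Big)^{\frac p{p+q}}\big(2^p\,\Gamma(2-p)\big)^{-\frac q{p+q}}.$$
This is about $0.89$ at $(p,q)=(1/2,3/2)$, and it tends to $2^{-2/3}\approx0.63$ as $(p,q)\to(1,2)$. Both ratios follow from (9) below by beta and gamma integrals.

## 5 Conclusion

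We determined the form of the best self-distillation schedule for log-convex targets and for worst-case risk. In both cases all rounds but one are equal. Under power laws, explicit thresholds decide whether to distill and whether finitely many rounds are best. The gains there are constant factors, and a constant tolerance cannot realize them in few rounds. We have not treated prediction error under random design, or losses other than the squared loss.

## A Optimality Conditions

We treat $\mathcal E,\mathcal W,\overline{\mathcal E},\overline{\mathcal W}$ together, assuming a log-convex target for $\mathcal E$. Bounding the number of distinct coordinates of an extremizer is in the spirit of Hoeffding [8]. Identity (7) is an elementary form of the variation-diminishing property of the Cauchy kernel [9].

**Existence.** By (2), the limiting risks tend to infinity as $s\to0$ or $s\to\infty$, uniformly in the length. The finite-sample risks tend uniformly to their values at $\phi\equiv1$ and $\phi\equiv0$, respectively. Ridge regression beats both values:

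- A small multiplier $c$ lowers the variance by order $c$ and adds squared bias $O(c^2)$.
- A large multiplier $c$ lowers the squared bias by order $1/c$ and adds variance $O(c^{-2})$.

We may therefore confine $s$ to a compact subset of $(0,\infty)$ that does not depend on $T$. There, (2) makes each risk continuous under pointwise convergence of filters, by dominated convergence for the integrals and equicontinuity for $\mathsf S$. Padding schedules with zeros, compactness gives a minimizer for each $T$.

**Perturbations.** Put $k_c(\omega)\triangleq\omega/(1+c\omega)$. For a signed measure $r$ on $(0,\infty)$ with $\int\omega\,d|r|<\infty$, put $H(c)\triangleq\int k_c\,dr$. This function is continuous on $[0,\infty)$ and smooth on $(0,\infty)$, with $H'(c)=-\int k_c^2\,dr$.

The gradients of $\mathcal E$ and $\overline{\mathcal E}$ with respect to $\log P$ are the measures
$$\begin{aligned}r&=\sum_k2\phi(\omega_k)^2\big[\Theta(\omega_k)(P(\omega_k)-1)-\sigma^2/K\big]\,\delta_{\omega_k},\\ dr&=2\phi^2\omega^{p-1}\big[A_2q\,\omega^{-p-q}(P-1)-\sigma^2A_1p\big]\,d\omega.\end{aligned}\tag{5}$$

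> **Proposition 8.** Consider a minimizer over lengths at most $T$ whose length is $n\ge2$. There is a nonzero measure $r$, given by (5) for $\mathcal E$ and $\overline{\mathcal E}$, such that
> $$\begin{aligned}H(c)&=0&&\text{if $c$ occurs in the schedule},\\ H'(c)&\ge0&&\text{if $c$ occurs at least twice},\\ H(0)&\ge0&&\text{if }n<T.\end{aligned}\tag{6}$$
> Moreover, there are $a\in[0,\infty)$ and $b\in(0,\infty]$ such that $M(c)\triangleq(1+ac)(c+1/b)H(c)$ vanishes on no interval, is convex for $\mathcal E,\overline{\mathcal E}$, and is concave for $\mathcal W,\overline{\mathcal W}$.

**Proof.** We use three moves, with a small parameter $\tau\ge0$.

- Shifting the copies of $c$ moves $\log P$ in the direction $\pm k_c$.
- Replacing two copies of $c$ by $c\pm\sqrt\tau$ multiplies $P$ by $1-\tau k_c^2$. This gives the direction $-k_c^2$.
- If $n<T$, appending the multiplier $\tau$ gives the direction $k_0$.

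The moves can be made together at any nonnegative rates, with $P$ polynomial in $\tau$. So every $w$ in the convex cone $\mathcal C$ generated by these directions is feasible. To prove (6), it suffices to find $r$ with $\int w\,dr\ge0$ for all $w\in\mathcal C$. Along these moves, $|\partial_\tau\log P|=O(\omega)$. Together with (2), $p<1$ and $0<q<2$, this justifies differentiating $\mathsf B$ and $\mathsf V$ under the integral.

*Fixed target.* The derivative in direction $w$ is $\int w\,dr$ with $r$ from (5), so (6) holds. For $\overline{\mathcal E}$, read $\Theta(\omega)=\omega^{-p-q}$. The polynomial $P-1$ has at least two terms, all positive. Hence $\log[\Theta\,(P-1)]$ is strictly convex in $\log\omega$, and the bracket in (5) has at most two zeros. Since there are at least three frequencies, $r\ne0$. The set where the bracket is nonpositive is an interval, and it is nonempty because $H$ has a zero. Let $a\le b$ be its endpoints.

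*Worst target.* The derivative of $\log[(1-\phi)^2\omega^{-q}]$ with respect to $\log\omega$ is
$$2\,\frac{P'/P}{(P-1)/\omega}-q .$$
It decreases strictly from $2-q$ to $-q$. So the maximum in $\mathcal W$ is attained at one frequency or at two adjacent frequencies. Call them $a\le b$. The supremum in $\overline{\mathcal W}$ is attained at a single point $a=b$, and by (2) it may be restricted to a fixed compact interval for small $\tau$.

The one-sided derivative of a maximum of jointly smooth functions over a compact set is the largest derivative among the maximizers [4]. The derivative of the risk is therefore $\max_{x\in\{a,b\}}\int w\,dr_x$. Here $r_x$ is a positive atom at $x$ plus the gradient of the variance term, which is a negative measure.

The image of $\mathcal C$ under $w\mapsto(\int w\,dr_a,\int w\,dr_b)$ is thus a convex cone that misses the open negative quadrant. Separating the two sets gives a convex combination $r$ of $r_a$ and $r_b$ with $\int w\,dr\ge0$ on $\mathcal C$. This measure has no mass in $(a,b)$ and is nonpositive outside $[a,b]$. It is nonzero there, because there is a third frequency.

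*Curvature.* Let $Q(\omega)\triangleq(\omega-a)(\omega/b-1)$. We have shown that $Q\,dr\ge0$ for a fixed target and $Q\,dr\le0$ for the worst target. By polynomial division, $(1+ac)(c+1/b)k_c(\omega)$ differs from $Q(\omega)\omega^{-2}k_c(\omega)$ by an affine function of $c$. Hence
$$M''(c)=2\int\frac{\omega\,Q(\omega)}{(1+c\omega)^3}\,dr(\omega),\tag{7}$$
which has the claimed sign. For finite $K$, $H$ is a nonzero rational function. For the limiting risks, (7) never vanishes. In both cases $M$ vanishes on no interval. $\square$

## B Two Inequalities for Inverse Filters

To compare an arbitrary schedule with diffusion or ridge regression, we invert its filter. Let $X(u)$ be the inverse of $\omega\mapsto\log P(\omega)$, and let $Y(N)$ be the inverse of $\omega\mapsto P(\omega)-1$. Define
$$\lambda(u)\triangleq\log\frac{X(u)}u,\qquad\mu(N)\triangleq\log\frac{Y(N)}N .$$
The function $\lambda$ is constant for diffusion, and $\mu$ is constant for ridge regression.

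> **Proposition 9.** For every schedule:
>
> (a) $\lambda'>0$ and $\lambda''\le\frac13(\lambda')^2$.
>
> (b) $\mu$ is nonincreasing and convex.

**Proof.** (a) First take a single round. The product formula for $\sinh$ gives, up to an additive constant,
$$\lambda(u)=\log\frac{e^u-1}u=\frac u2+\sum_{j\ge1}\log\Big(1+\frac{u^2}{4\pi^2j^2}\Big).\tag{8}$$
So $\lambda'\ge1/2$ and $\lambda''\le\sum_j1/(2\pi^2j^2)=1/12$, as required.

For a general schedule, put $\omega=X(u)$ and
$$\alpha_i\triangleq\frac{c_i\omega}{1+c_i\omega},\qquad A\triangleq\sum_i\alpha_i,\qquad\bar\alpha\triangleq\frac1A\sum_i\alpha_i^2,\qquad \zeta\triangleq\frac Au.$$
Then $du/d\log\omega=A$ and $dA/du=1-\bar\alpha$. It follows that $A\lambda'=1-\zeta$ and $A^2\lambda''=\bar\alpha-1+\zeta^2$. We must show that $\zeta<1$ and
$$\bar\alpha\le1-\zeta^2+(1-\zeta)^2/3 .$$
The function $\chi(\alpha)\triangleq-\log(1-\alpha)/\alpha=\sum_{j\ge0}\alpha^j/(j+1)$ is convex on $(0,1)$. Thus
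$$\frac1\zeta=\sum_i\frac{\alpha_i}A\,\chi(\alpha_i)\ge\chi(\bar\alpha)>1.$$
The right side of the desired inequality decreases in $\zeta\in(0,1)$, so it suffices to check $\zeta=1/\chi(\bar\alpha)$. That is the single-round case with $\alpha_1=\bar\alpha$.

(b) The ratio $(P-1)/\omega$ is nondecreasing, so $\mu$ is nonincreasing. With $\omega=Y(N)$ and $B\triangleq\omega P''(\omega)/P'(\omega)\ge0$, differentiation gives
$$N^2\mu''(N)=1-(1+B)\Big(\frac N{\omega P'(\omega)}\Big)^2.$$
All roots of $P'$ are real and negative, so $\log P'$ is concave on $[0,\infty)$. Hence $P'((1-x)\omega)\le P'(\omega)e^{-Bx}$ for $0\le x\le1$. Since $N=\int_0^\omega P'$,
$$\Big(\frac N{\omega P'(\omega)}\Big)^2\le\Big(\int_0^1e^{-Bx}dx\Big)^2\le\int_0^1\frac{dx}{(1+Bx)^2}=\frac1{1+B}.$$
Therefore $\mu''\ge0$. $\square$

## C Proofs

### Proof of Theorem 1

Minimizers exist by Appendix A, and length one has the stated form. For greater length, apply Proposition 8. The convex function $M$ vanishes on no interval, so it has at most two zeros. Hence at most two multipliers occur. If they are $c'<c$, then $M<0$ between them, so $M'(c')<0$ and $H'(c')<0$. By (6), $c'$ occurs only once.

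Now let $T\to\infty$. Along a subsequence of minimizers, the total converges in $(0,\infty)$ and $\nu$ converges in $[1,\infty]$. The filters converge to one of the stated form or, if $\nu\to\infty$, to a diffusion filter. By continuity, the limit attains the infimum. $\square$

### Proof of Proposition 2

For $r$ from (5) and any $b>0$,
$$\frac d{dc}\big[(1+bc)H(c)\big]=\int\frac{\omega\,(b-\omega)}{(1+c\omega)^2}\,dr(\omega).$$

Suppose $\beta\le1$ and a minimizer has length at least two. Then $\omega^{-\beta}(P-1)$ is strictly increasing. As $H$ has a zero, $r$ changes sign from negative to positive at some $b$, and the displayed derivative is strictly negative. So $H$ has only one zero, and $H'<0$ there. By (6) the length is one, a contradiction.

Suppose $\beta>1$, and take an optimal single round $c$, so that $H(c)=0$. Now $\omega^{-\beta}(P-1)$ is strictly decreasing, and for the crossing point $b$ the displayed derivative is strictly positive. Hence $H(0)<0$. Appending a small multiplier lowers the risk. $\square$

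### Proof of Theorem 3

Take a minimizer of length $n\ge2$. The concave function $M$ of Proposition 8 has at most two zeros. If it has two, then $M'<0$ at the larger one, which by (6) occurs at most once. This proves the stated form.

Let $c$ be the smallest multiplier. Either $c$ is repeated or $M$ has another zero to its right. In both cases $M'(c)\ge0$, so $M\le0$ on $[0,c]$. If $n<T$, then also $M(0)\ge0$, and concavity gives $M\ge0$ on $[0,c]$. Then $M$ vanishes on an interval, which is impossible. Hence $n=T$.

A minimizer for $T$ that beats ridge regression has length $T\ge2$. It therefore cannot be a minimizer for $T+1$, which gives the strict decrease. Finally, let $T\to\infty$ along a subsequence on which $c'$ and $(T-1)c$ converge, taking $c=0$ for length one. The limit has the form (3). $\square$

### Proof of Proposition 4

We use summation by parts, a standard way to control monotone filters uniformly [1]. Define
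$$S_1(\omega)\triangleq\Lambda^q\!\!\sum_{\omega_k>\Lambda\omega}\!\!\theta_k^2,\qquad S_2(\omega)\triangleq\Lambda^q\!\!\sum_{\omega_k\le\Lambda\omega}\!\!\xi_k^2,\qquad S_3(\omega)\triangleq\Lambda^q\!\!\sum_{\omega_k>\Lambda\omega}\!\!\theta_k\xi_k.$$
If $\phi$ is the filter of $\boldsymbol c$, then
$$\Lambda^q\ell(\boldsymbol c/\Lambda)=\int_0^\infty2|\phi'|\,\big[(1-\phi)S_1+\phi S_2+(1-2\phi)S_3\big]\,d\omega .$$
Substituting $(A_2\omega^{-q},\,\sigma^2A_1\omega^p,\,0)$ for $(S_1,S_2,S_3)$ gives $\overline{\mathcal E}(\boldsymbol c)$.

For totals in a compact subset of $(0,\infty)$, (2) bounds the weights of $S_1,S_2,S_3$ by constant multiples of
$$\omega(1+\omega)^{-2},\qquad(1+\omega)^{-2},\qquad(1+\omega)^{-1},$$
respectively. By (4), $S_1$ and $\mathbb ES_2$ converge pointwise to the substituted values, and they are $O(\omega^{-q})$ and $O(\omega^p)$. Since $K=\Lambda^{p+q}$,
$$\operatorname{Var}S_2=O(\Lambda^{-p}\omega^p),\qquad \mathbb ES_3^2=O(\Lambda^{-p}\omega^{-q}).$$
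By dominated convergence, the expected supremum of $|\Lambda^q\ell(\boldsymbol c/\Lambda)-\overline{\mathcal E}(\boldsymbol c)|$ tends to zero. This also proves the uniform statement for $\mathcal E$.

For $\mathcal W$ the variance term is the same. The functions $(1-\phi)^2\omega^{-q}$ are locally equicontinuous and bounded by $\min(s^2\omega^{2-q},\omega^{-q})$. By (4), every open interval in $(0,\infty)$ eventually contains some $\omega_k/\Lambda$. So the maxima converge uniformly to $\mathsf S$.

It remains to exclude extreme totals. For $x>0$, let $I\triangleq\{k:x/2<\omega_k/\Lambda\le x\}$. Then $\Lambda^q\|\boldsymbol\theta_I\|^2$ and $\Lambda^q\|\boldsymbol\xi_I\|^2$ converge in probability to positive constant multiples of $x^{-q}$ and $x^p$. By (2),
$$\sqrt{\ell(\boldsymbol c/\Lambda)}\ \ge\ \begin{cases}\frac12\|\boldsymbol\theta_I\|-\|\boldsymbol\xi_I\|&\text{if }s\ge2/x,\\[2pt] e^{-1}\|\boldsymbol\xi_I\|-\|\boldsymbol\theta_I\|&\text{if }s\le1/x.\end{cases}$$
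Taking $x$ small in the first case and large in the second proves the following.

($\ast$) For every $L$ there are $0<s_0<s_1$ such that, with probability tending to one, $\Lambda^q\ell(\boldsymbol c/\Lambda)>L$ for all schedules with $s\notin[s_0,s_1]$.

The same holds for $\mathcal E$ and $\mathcal W$, by keeping only the bias on $I$ in the first case and only the variance on $I$ in the second. Convergence of the infima follows. $\square$

### Proof of Theorem 5

**Removing the scale.** Multiplying a schedule by $x>0$ multiplies $\mathsf B$ by $x^q$ and $\mathsf V$ by $x^{-p}$. Therefore
$$\min_{x>0}\overline{\mathcal E}(x\boldsymbol c)=C'\exp\Big(\frac{pq}{p+q}\,J\Big),\qquad J\triangleq\frac1q\log\mathsf B+\frac1p\log\mathsf V,\tag{9}$$
where $C'$ does not depend on the schedule. Integration by parts and the substitution $u=\log P(\omega)$ give
$$\mathsf B=2\int_0^\infty X(u)^{-q}(e^{-u}-e^{-2u})\,du,\qquad\mathsf V=2\int_0^\infty X(u)^pe^{-2u}\,du.\tag{10}$$
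Let $U$ and $Z$ have densities proportional to $u^{-q}(e^{-u}-e^{-2u})$ and $u^pe^{-2u}$. Writing $J_\infty$ for the value of $J$ at diffusion, we obtain
$$J-J_\infty=\frac1q\log\mathbb E\,e^{-q\lambda(U)}+\frac1p\log\mathbb E\,e^{p\lambda(Z)}.\tag{11}$$

Gamma integrals give $\mathbb EU=h(q)/2$, $\mathbb EZ=(1+p)/2$ and $\operatorname{Var}Z=(1+p)/4$. In particular, $h'(q)=-2\operatorname{Cov}(U,\log U)<0$. Since $h(1/2)=(3+\sqrt2)/2>2$, we have $q^*>1/2$.

The density of $Z$ divided by that of $U$ is proportional to $u^{p+q}/(e^u-1)$. If $p+q\le1$, this ratio decreases strictly, so $\mathbb EZ<\mathbb EU$. Hence $q^*>1-p$.

**First regime.** This is Proposition 2 with $\beta=p+q$.

**Third regime.** Let $q\ge q^*$, so that $\mathbb EU\le\mathbb EZ$. As $q>1/3$, Proposition 9(a) shows that $\psi\triangleq e^{-q\lambda}$ is decreasing and strictly convex. Jensen's inequality gives
$$\frac1p\log\mathbb Ee^{p\lambda(Z)}\ge\mathbb E\lambda(Z)\ge-\frac1q\log\mathbb E\psi(Z).$$
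By (11), it suffices to show that $\mathbb E\psi(U)>\mathbb E\psi(Z)$. We use the crossing argument of [10].

The derivative of the logarithm of the density ratio with respect to $\log u$ is $p+q-u/(1-e^{-u})$, which decreases strictly. Since $p+q>1$, the ratio rises from zero and then falls back to zero. So the density of $Z$ exceeds that of $U$ exactly on an interval $(u_1,u_2)$ with $0<u_1<u_2<\infty$.

Let $l$ be the affine function that agrees with $\psi$ at $u_1$ and $u_2$. Then $\psi-l$ is negative between these points and positive outside them. Therefore
$$\mathbb E\psi(U)-\mathbb E\psi(Z)>l(\mathbb EU)-l(\mathbb EZ)\ge0,$$
where the last step uses that $l$ is decreasing.

**Second regime.** Write $J_\nu$ for the value of $J$ at $P_\nu$, and scale that schedule to total one. Put
$$v\triangleq\sum_ic_i^2=\frac{m+\vartheta^2}{\nu^2}=\frac1\nu+O(\nu^{-2}).$$
Then $\sum_ic_i^3=v^2+O(v^3)$ and $\sum_ic_i^4=O(v^3)$. Taylor's formula gives
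$$\log P(\omega)=v^{-1}\log(1+v\omega)+O\big(v^3(\omega^3+\omega^4)\big).$$
Also $(1+\omega/\nu)^\nu\le P(\omega)\le e^\omega$, so $0\le\lambda(u)\le u/\nu$ for all $u$. For $u\le\sqrt\nu$, inverting the last display and using (8) yields
$$\lambda(u)=\frac{vu}2+\frac{v^2u^2}{24}+O\big(v^3(u^2+u^3)\big).$$
The range $u>\sqrt\nu$ contributes $O(v^3)$ to (11), because $U$ and $Z$ have exponential tails. Thus, locally uniformly in $q$,
$$J_\nu-J_\infty=-\frac\Delta4\,v+\frac E8\,v^2+O(v^3),\tag{12}$$
where
$$\Delta\triangleq h(q)-1-p,\qquad E\triangleq q\operatorname{Var}U+p\operatorname{Var}Z+\tfrac13(\mathbb EZ^2-\mathbb EU^2).$$
If $q<q^*$, then $\Delta>0$, and a large finite $\nu$ beats diffusion. By Theorem 1, an optimal schedule exists and has the stated form. If also $q>1-p$, Proposition 2 gives $\nu>1$.

**Monotonicity.** This is a decreasing-differences argument in the sense of [16]. For the unscaled polynomial $P_\nu$ with $0<\vartheta<1$, implicit differentiation gives
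$$w\triangleq-\partial_\nu\log X=\Big(\vartheta+m\,\frac{1+\vartheta X}{1+X}\Big)^{-1}.$$
This is bounded and strictly increasing in $X$. Let $\mathbb E_{\mathsf B}$ and $\mathbb E_{\mathsf V}$ denote averages under the normalized integrands in (10). Then $\partial_\nu J_\nu=\mathbb E_{\mathsf B}w-\mathbb E_{\mathsf V}w$, and
$$\partial_q\partial_\nu J_\nu=-\operatorname{Cov}_{\mathsf B}(w,\log X)<0,\qquad\partial_p\partial_\nu J_\nu=-\operatorname{Cov}_{\mathsf V}(w,\log X)<0.$$
Since $J_\nu$ is continuous at the integers, $J_\nu(q')-J_\nu(q)$ decreases strictly in $\nu$ whenever $q'>q$. If $\nu$ and $\nu'$ are optimal for $q$ and $q'$, this difference is no larger at $\nu'$ than at $\nu$. Hence $\nu'\ge\nu$. The argument for $p$ is identical.

**Endpoints.** As $q\downarrow1-p$, the optimal $\nu$ has a finite limit by monotonicity. By continuity, that limit is optimal at $q=1-p$, so it equals $1$ by Proposition 2.

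At $q=q^*$, the continuous function $J_\nu-J_\infty$ is positive for every finite $\nu$. Its minimum over $\nu$ is negative for $q<q^*$. Hence the optimal $\nu$ tends to infinity as $q\uparrow q^*$. Since $\mathbb EU=\mathbb EZ$ at $q^*$, we also have $E\to C_p>0$.

Negativity of (12) now forces $v=O(\Delta)$ at the optimum. The quantity $v$ takes every value in $(0,1]$ as $\nu$ varies, so we may compare with $v=\Delta/E$. This gives $(v-\Delta/E)^2=O(\Delta^3)$. Therefore $\nu\sim1/v\sim C_p/\Delta$. $\square$

### Proof of Theorem 6

As in (9), we minimize $\tilde J\triangleq\frac1q\log\mathsf S+\frac1p\log\mathsf V$.

Suppose $p+q\le1$. In the variable $N=P(\omega)-1$,
$$\mathsf S=\sup_{N>0}\frac{N^{2-q}}{(1+N)^2}\,e^{-q\mu(N)},\qquad\mathsf V=\int_0^\infty\frac{2N^p}{(1+N)^3}\,e^{p\mu(N)}\,dN.$$
When $\mu$ is constant, the supremum is attained at $N_1\triangleq(2-q)/q$. The density proportional to $N^p(1+N)^{-3}$ has mean $N_2\triangleq(1+p)/(1-p)$. The condition $p+q\le1$ says exactly that $N_2\le N_1$. Evaluate the supremum at $N_1$, and apply Jensen's inequality to the integral. By Proposition 9(b),
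$$\tilde J-\tilde J_{\rm ridge}\ge-\mu(N_1)+\mu(N_2)\ge0.$$

Suppose $p+q>1$, and take $P=(1+\omega)(1+\tau\omega)$. At $\tau=0$ we have $\partial_\tau\log\mathsf S=2$ and $\partial_\tau\log\mathsf V=-2p/(1-p)$. So $\partial_\tau\tilde J=2/q-2/(1-p)<0$. Two rounds beat one, and Theorem 3 gives strict decrease for every $T$. An optimal filter (3) must then have $\gamma>0$.

Suppose in addition that $q\le1$, and take $n$ equal rounds with total one. By (8), $\lambda(u)\ge u/(2n)$, so
$$\mathsf S\le\sup_{u>0}\,(1-e^{-u})^2u^{-q}\,e^{-qu/(2n)}.$$
The function $(1-e^{-u})^2u^{-q}$ has its unique maximum at some $u>1$, because $2/(e-1)>q$. For large $n$, the value of $\mathsf S$ is therefore at most $e^{-q/(2n)}$ times its value at diffusion. Expanding the variance term as in (12),
$$\tilde J-\tilde J_{\rm diffusion}\le-\frac1{2n}+\frac{1+p}{4n}+O(n^{-2}),$$
which is negative for large $n$. Diffusion is not optimal, so $c'>0$. $\square$

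### Proof of Theorem 7

Let $L\triangleq\min_{\text{length }1}\overline{\mathcal E}$. Take $s_0,s_1$ from ($\ast$), and fix $0<\zeta<s_0$. The following statements hold simultaneously for all runs, on an event whose probability tends to one.

We need only consider runs with $\Lambda^q\ell\le L$. Such a run has not collapsed, since $\Lambda^q\|\boldsymbol\theta\|^2\to\infty$ by (4). Write its schedule as $\boldsymbol c/\Lambda$, with length $n\le T_K$. By ($\ast$), the total $s$ of $\boldsymbol c$ lies in $[s_0,s_1]$. By (1) and $\|\boldsymbol\xi\|\to\sigma$,
$$n\sqrt\epsilon\ge\|\boldsymbol z_0-\boldsymbol z_n\|\ge\|\boldsymbol\xi\|-\sqrt\ell\ge\sigma/2 .$$
Hence $\Lambda^{q/2}\sqrt\epsilon\ge\sigma\Lambda^{q/2}/(2T_K)\to\infty$.

Suppose $c_1+\dots+c_{n-1}\ge\zeta$. By (2), $\overline{\mathcal E}$ is bounded on schedules with total in $[\zeta,s_1]$. Proposition 4 then places both $\boldsymbol z_{n-1}$ and $\boldsymbol z_n$ within $O(\Lambda^{-q/2})$ of $\boldsymbol\theta$. For large $K$, this contradicts $\|\boldsymbol z_n-\boldsymbol z_{n-1}\|=\sqrt\epsilon$.

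Thus $c_1+\dots+c_{n-1}<\zeta$, which implies
$$\frac{e^{-\zeta\omega}}{1+s\omega}\le\phi(\omega)\le\frac1{1+s\omega}.$$
Comparing bias and variance with those of the single round $s$ gives
$$\overline{\mathcal E}(\boldsymbol c)\ge L-\sigma^2A_1\int_0^\infty\frac{1-e^{-2\zeta\omega}}{(1+s_0\omega)^2}\,p\,\omega^{p-1}\,d\omega .$$
The integral tends to zero as $\zeta\downarrow0$. The uniform convergence in Proposition 4 completes the proof. $\square$
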